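Claude

*Autonomous unpublished manuscript*

MARGINAL ANALYSIS WITHOUT MULTIPLIERS

ABSTRACT

Fox showed that incremental allocation generates undominated allocations when the objective is a sum of concave, strictly increasing functions and the unit costs are positive. A one-paragraph proof is given: by averaging, any dominating allocation would expose a step at which the procedure broke its own rule. No multiplier, sorting argument, or induction is needed. Averaging also yields Fox's extensions to nonconcave objectives and nonlinear costs, both separable and strictly increasing.

## 1. Introduction

The main theorem of Fox [4, Theorem 2] justifies buying, one unit at a time, whatever returns most per dollar. The usual proofs construct a price that certifies the resulting allocation. We show that it is enough to compare two units. The earlier proofs are already short, so the saving is modest; it is itemized in Section 5. The ingredients are classical, and the argument may well be known informally.

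## 2. Problem

Let S consist of the n-tuples of nonnegative integers, called allocations. We consider

$$(*)\qquad \max\{\phi(x): x\in S,\ C(x)\le M\},$$

$$\phi(x)=\sum_{j=1}^n\phi_j(x_j),\qquad C(x)=\sum_{j=1}^n c_jx_j,$$

with M and the $c_j$ positive.

The tth *unit* of activity j has return $\phi_j(t)-\phi_j(t-1)$ and cost $c_j$. Its *ratio* is its return divided by its cost. Allocation x contains the first $x_j$ units of each activity j. Concavity of $\phi_j$ means that the ratios of its successive units never increase.

## 3. Procedure

1. Put $x^0=0$ and $k=1$.
2. Each activity *offers* its first unit not in $x^{k-1}$.
3. Buy an offer of largest ratio, obtaining $x^k$.
4. Stop if $C(x^k)>M$. If not, increase k by one and return to step 2.

## 4. Variants

Fox also considers stopping at a target return, and following every choice when there is a tie. Theorem 1 covers both, since its proof uses neither the stopping rule nor the way ties are broken.

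## 5. Averaging Analysis

We say that y *dominates* x if $\phi(y)\ge\phi(x)$ and $C(y)\le C(x)$, with at least one inequality strict. If no $y\in S$ does so, x is *undominated*.

<u>Theorem 1</u> (Fox). If every $\phi_j$ is concave and strictly increasing, each $x^k$ is undominated.

<u>Proof.</u> Suppose y dominates $x=x^k$. Pass from x to y by adding the units of y not in x and dropping the units of x not in y. Both kinds occur, since adding alone raises the cost and dropping alone lowers the return. By domination, the added units have a larger total return per dollar than the dropped units. Total return per dollar is the cost-weighted average of the ratios, so some added unit a has a larger ratio than some dropped unit d. But when d was bought, a was still unbought, so its activity was offering either a or an earlier unit. By concavity that offer had a larger ratio than d, contrary to step 3.||

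The simplest earlier proof known to us is the threshold argument underlying [4]. It has three parts.

(i) The ratios bought never increase, so the last one, $\lambda$, separates the bought units from the unbought ones.

(ii) Hence each $x_j$ maximizes $\phi_j(t)-\lambda c_jt$.

(iii) Hence x maximizes $\phi-\lambda C$, which makes it undominated, as in Everett [3].

Svanberg [9] gives an exposition starting from the one-variable criterion behind (ii). Parts (ii) and (iii) can be merged into one estimate over the added and dropped units. As we recall it, this is how Barlow and Proschan [1, pp. 167-168] treat redundancy allocation, and theirs is the closest earlier argument. Another route shows that the procedure sorts the units and then invokes Dantzig's solution of the fractional knapsack problem [2].

The proof above omits (i): it establishes nothing about the order of the purchases and constructs no threshold. In place of (ii) and (iii), it uses only that an average lies between its least and greatest terms. No auxiliary optimization problem appears, and concavity and the buying rule are each invoked once.

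Exchanging two units is the textbook argument when costs are equal. With unequal costs, the exchange of a for d may be unaffordable, but the proof never has to carry it out. The averaging fact is the classical mediant inequality, and discarding the part common to two competitors goes back at least to Neyman and Pearson [7].

Fox also allows the procedure to start from a maximizer $x^0$ of $\phi-\mu C$, where $\mu>0$. The only new case in our proof is that d belongs to $x^0$. Since neither adding nor dropping a unit improves $\phi-\mu C$ at $x^0$, concavity then gives $\text{ratio}(d)\ge\mu\ge\text{ratio}(a)$, again a contradiction.

The error bounds of [4, Theorem 3] follow at once.

<u>Theorem 2</u> (Fox). Under the hypotheses of Theorem 1, let $x^m$ be the last allocation generated and let z solve (*). Then

$$\phi(x^{m-1})\le\phi(z)<\phi(x^m),$$

$$C(x^{m-1})\le C(z)<C(x^m)\le C(x^{m-1})+\max_j c_j.$$

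<u>Proof.</u> Both z and $x^{m-1}$ cost at most M, and $x^m$ costs more. Thus $\phi(x^{m-1})\le\phi(z)$ and $C(z)<C(x^m)$. Since z dominates neither $x^{m-1}$ nor $x^m$, we get $C(x^{m-1})\le C(z)$ and $\phi(z)<\phi(x^m)$. The last inequality holds because a step buys one unit.||

<u>Corollary.</u> Suppose also that every $c_j$ equals c. Then $x^{m-1}$ solves (*). The optimal value for budget kc is strictly increasing and concave in the integer k. Every undominated allocation of cost at most M is generated under some resolution of ties.

<u>Proof.</u> All costs are multiples of c, so by Theorem 1, $x^k$ is optimal for budgets in $[kc,(k+1)c)$. The differences $\phi(x^k)-\phi(x^{k-1})$ are positive. They never increase, because a purchase replaces one offer by another that is no better.

Now let y be undominated with $C(y)\le M$, and suppose the procedure has reached $x\le y$, $x\ne y$. It suffices to find a best offer that lies in y. Take a best offer a, and suppose it is not in y; then a is also on offer at y. Choose j with $x_j<y_j$. Replacing the last unit of activity j in y by a preserves the cost, so it cannot raise the return. By concavity, the offer of j at x is therefore as good as a, and it lies in y.||

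Fox credits a direct proof of the first assertion to Gross [5].

## 6. Nonconcave Objective Functions

Without concavity, several units may have to be bought together. For integers $0\le s<t$, put

$$r_j(s,t)=\frac{\phi_j(t)-\phi_j(s)}{c_j\,(t-s)}.$$

When $[s,t]$ is cut into subintervals, its ratio $r_j(s,t)$ is a weighted average of theirs, with positive weights. A *steepest step* from an allocation u chooses j and $t>u_j$ to maximize $r_j(u_j,t)$, and raises $u_j$ to t. It is defined whenever the maximum is attained.

<u>Theorem 3.</u> If every $\phi_j$ is strictly increasing, any allocation x reached from 0 by steepest steps is undominated.

<u>Proof.</u> Suppose y dominates x. Averaging as in Theorem 1, with the units grouped by activity, gives i and j such that $y_i<x_i$, $x_j<y_j$, and $r_i(y_i,x_i)<r_j(x_j,y_j)$. Let $\rho$ be the least ratio among the steps leading to x. We obtain a contradiction by showing that

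$$r_i(y_i,x_i)\ge\rho\ge r_j(x_j,y_j).$$

If a step raised activity i from s to t, and $s<p<t$, then $r_i(s,p)\le r_i(s,t)$ by the choice of that step. By averaging, $r_i(p,t)\ge r_i(s,t)\ge\rho$. The interval $[y_i,x_i]$ consists of whole steps and at most one such final piece, which proves the first inequality.

Let u be an allocation from which a step of ratio $\rho$ was taken. The interval $[u_j,x_j]$ consists of whole steps, possibly none, each of ratio at least $\rho$. So $r_j(x_j,y_j)>\rho$ would imply $r_j(u_j,y_j)>\rho$, contrary to the choice made at u.||

Fox [4, Theorem 4] describes the steps differently. Let $Y_j$ be the set of nonnegative integers at which $\phi_j$ meets its least concave majorant. Each activity offers the move to its next point of $Y_j$, and an offer of largest ratio is taken. The rule presupposes that the majorants are finite and that these next points exist.

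These are steepest steps. First, $0\in Y_j$, since lowering a concave majorant to $\phi_j(0)$ at the endpoint preserves concavity. Next, let $s<t$ be consecutive in $Y_j$, and let $\ell$ be the line agreeing with $\phi_j$ at s and t. Concavity of the majorant gives $\phi_j\le\ell$ outside $(s,t)$. If $\phi_j-\ell$ had a positive maximum $\delta$ at an integer p inside, then $\ell+\delta$ would be a concave majorant touching $\phi_j$ at p, forcing $p\in Y_j$. Thus $\phi_j\le\ell$ everywhere, and t maximizes $r_j(s,\cdot)$.

Theorem 3 therefore contains Fox's result on the sequence generated from 0. His inductive wording should not be read as allowing an arbitrary undominated start. With $\phi(x)=x_1+6x_2+8x_3$ and costs $(1,2,3)$, the allocation $(1,0,0)$ is undominated, but its successor $(1,1,0)$ is dominated by $(0,0,1)$.

Steepest steps are the familiar way of tracing a convex hull, and the reduction to hulls is standard for the multiple-choice knapsack problem; see Sinha and Zoltners [8]. Here the majorant serves only to translate Fox's rule, and plays no part in the proof of Theorem 3.

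## 7. Nonlinear Constraint

Let $C(x)=\sum_j c_j(x_j)$, with all $\phi_j$ and $c_j$ strictly increasing, and charge $c_j(t)-c_j(t-1)$ for the tth unit. The proof of Theorem 1 needs only positive returns, positive costs, and nonincreasing ratios within each activity. It therefore applies unchanged when the $\phi_j$ are concave and the $c_j$ convex, as in [4, Section 8].

If the denominator of $r_j(s,t)$ is replaced by $c_j(t)-c_j(s)$, the proof of Theorem 3 also applies unchanged. It then requires neither concavity nor convexity.

## 8. Application

Fox applies his theorem to the spare-parts kits of Karr and Geisler [6]. Suppose the demand $D_j$ for part j is an unbounded, nonnegative integer random variable with finite mean, and each shortage costs $b_j>0$. With

$$\phi_j(t)=-b_j\,E\max(D_j-t,0),$$

the tth spare returns $b_jP(D_j\ge t)$, which is positive and nonincreasing in t. By Theorem 1, any kit with a smaller expected shortage cost than a generated kit must be more expensive.
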